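# A Short Proof of Near-optimal Regret in Factored MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osband and Van Roy bounded the regret of two algorithms, PSRL and UCRL-Factored, by a polynomial in the number of parameters of a factored Markov decision process (MDP). We derive both bounds from one exponential moment inequality, whose proof takes a few lines. Jensen's inequality turns it into the bound for PSRL, and Markov's inequality turns it into the bound for UCRL-Factored. The two original theorems are false as printed, as we show with two-state examples. We prove corrected statements with the same rates and leading constants no larger, and we recover the bounds of both original corollaries.

## 1 Introduction

An agent in an unknown MDP must give up some reward in order to learn. Without structural knowledge, this loss grows with the numbers of states and actions [1], which are often exponential in the number of variables describing the system. In a factored MDP [2] each variable depends on only a few others, so there is far less to learn.

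Osband and Van Roy [3] gave the first regret bounds that exploit this structure. Their proof expands the regret into Bellman errors and a martingale remainder. It treats the remainder by the Azuma–Hoeffding inequality, and the errors by a factorization lemma and a theory of confidence widths. Xu and Tewari [4] follow the same general plan without episodic resets. Sharper rates have since been obtained, by longer arguments, for other algorithms [5, 6, 7] and for PSRL without factored structure [8].

We replace the expansion and its remainder by a single multiplicative estimate, Lemma 1. It compares the loss of a policy directly with the errors on the trajectory that is actually observed. Those errors are summed by ignoring the first few visits to each parameter. The proof needs no martingale concentration theorem, no theory of widths and no conditioning of the span on a good event. Its only concentration tool is Hoeffding's inequality for independent samples.

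Several ingredients are borrowed. The algorithms and confidence sets come from [3], the diameter argument from [1], and the posterior sampling identity from [9, 10]. Early visits are also set aside in [10]. The union bound over subsets is that of [11], and the coupling of product measures is folklore. Lemma 1 uses the discounting device of Robbins and Siegmund [12]. Related comparisons between expected and observed sums appear in [13, 14].

## 2 Problem formulation

An MDP $M$ has finite state and action sets $\mathcal S,\mathcal A$, mean rewards $\bar R^M\in[0,C]$ and transitions $P^M$. Each episode starts from a distribution $\rho$ and lasts $\tau$ steps. At every step the agent observes the reward and the successor state. A policy $\mu$ assigns an action to each state $s$ and stage $h$. With $x=(s,\mu(s,h))$, its Bellman operator and values are
$$\mathcal T^M_{\mu,h}U(s)=\bar R^M(x)+\sum_{s'}P^M(s'\mid x)U(s'),\qquad V^M_{\mu,h}=\mathcal T^M_{\mu,h}V^M_{\mu,h+1},\qquad V^M_{\mu,\tau+1}=0 .$$
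We write $\rho U$ for the mean of $U$ under $\rho$, and $\operatorname{sp}U=\max U-\min U$. Let $\mu^M$ be optimal at all states and stages, and put
$$v(M)=\rho V^M_{\mu^M,1},\qquad \Psi(M)=\max_h\operatorname{sp}V^M_{\mu^M,h}.$$

The true MDP is $M^*$, and a superscript $*$ refers to it. Its diameter $D$ is the maximum, over pairs of states, of the least expected time to travel from one to the other. In episode $k$ the agent follows $\mu_k$ and visits states $s_{k,h}$. Its regret is
$$\mathrm{Regret}(T)=\sum_{k=1}^{\lceil T/\tau\rceil}\Delta_k,\qquad \Delta_k=v(M^*)-\rho V^*_{\mu_k,1}\le C\tau .$$
We let $L=\lfloor T/\tau\rfloor$ be the number of complete episodes.

## 3 Factored MDPs

Let $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_m$, and let $\mathcal X=\mathcal S\times\mathcal A$ also be a product. For a set $Z$ of coordinates, $x[Z]\in\mathcal X[Z]$ is the restriction of $x$ to $Z$.

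**Definition 1 (Factored MDP).** An MDP is factored with scopes $Z^R_1,\dots,Z^R_l$ and $Z^P_1,\dots,Z^P_m$ if the following hold.

- The reward at $x$ is a sum of $l$ separately observed terms. The $i$th is $\sigma$-sub-Gaussian, with a law determined by $x[Z^R_i]$. Its mean $\bar R_i$ lies in $[0,C]$, as does the mean of the sum.
- The transitions satisfy $P(s'\mid x)=\prod_{j}P_j(s'[j]\mid x[Z^P_j])$.

The scopes are known. Put $J^R_i=|\mathcal X[Z^R_i]|$ and $J^P_j=|\mathcal X[Z^P_j]|$. A *cell* is a factor together with a value of its scope, so each step visits one cell of every factor. Given $M^*$, the successive outcomes of any one cell are i.i.d., where we continue the sequence with fresh draws if the visits stop.

## 4 Results

For $\beta\ge1$, let $\lambda^R_i(\beta)=\log(4lJ^R_i\beta)$ and $\lambda^P_j(\beta)=\log(4mJ^P_j\beta)$. Define
$$B(\Xi,\beta)=\sum_{i=1}^l\Big\{3\tau CJ^R_i+12\sigma\sqrt{J^R_iT\lambda^R_i(\beta)}\Big\}+2\sqrt T+\Xi\sum_{j=1}^m\Big\{2\tau J^P_j+6\sqrt{J^P_j|\mathcal S_j|T\lambda^P_j(\beta)}\Big\}.$$
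The algorithms are described in Section 6. A planner is *greedy* if it performs (extended) value iteration, either exactly or with its allowed error divided evenly among the stages.

**Theorem 1 (Expected regret of PSRL).** *Let $M^*$ have any prior $\phi$ on factored MDPs with the given scopes. Let $M_k$ be the samples drawn by PSRL, and put $\bar\Psi=\mathbb E[\max_{k\le L}\Psi(M_k)]$. With a greedy planner,*
$$\mathbb E[\mathrm{Regret}(T)]\le B(\bar\Psi,T).$$

**Theorem 2 (High probability regret of UCRL-Factored).** *Fix a factored $M^*$ and $\delta\in(0,1)$. Run UCRL-Factored with a greedy planner and any confidence input $\alpha\in[\delta/\tau,\sqrt{\delta/\tau}]$. With probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\le B(CD,T/\delta)+3C\tau\log(2/\delta).$$

*For an arbitrary approximate planner, both theorems hold with $C\tau$ in place of $\bar\Psi$ or $CD$.*

The bounds printed in [3] have constants $5,12,5,12$ where $B$ has $3,12,2,6$, and their logarithms are larger. Our statements also depart from them in four ways. The examples cited are in Appendix A.

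1. Theorem 1 of [3] has the prior mean of the first-stage span in place of $\bar\Psi$. That statement is false (Example 1), and it stays false if the span is maximized over stages (Example 2). Its proof separates the span from widths with which it is correlated. Note that $\bar\Psi$ is at most any almost sure bound on $\Psi(M^*)$.
2. Theorem 2 of [3] has $CD\sqrt{2T\log(6/\delta)}$ in place of $3C\tau\log(2/\delta)$. That statement is false, and a term of our order is necessary (Example 3). The martingale in its proof involves $V^*_{\mu_k,h}$, whose span can exceed $CD$.
3. The diameter bound needs a condition on the planner (Example 4).
4. The range for $\alpha$ pays for a union bound over visit counts, which [3] omits. It includes $\alpha=\delta$ when $\delta\le1/\tau$. We make no claim for $\alpha=\delta>1/\tau$.

The printed bounds do follow in a wide range of cases, and those of the two corollaries in [3] need no change. Appendix B gives the arithmetic.

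**Corollary 1 (The printed bounds).** *In the setting of Theorem 1, the bound printed in [3] holds if $\bar\Psi$ is at most twice the expected span used there. In the setting of Theorem 2, put $N=\sum_jJ^P_j|\mathcal S_j|$. The bound printed in [3] holds if $\tau\le24D^2N$, and also if $T\ge\tau^2\log(2/\delta)/(4D^2N)$.*

**Corollary 2 (Symmetric problems).** *Suppose $l=m-1$, $C=\sigma=1$, $|\mathcal S_j|=K$ and $J^R_i=J^P_j=J$, with $m,K,\tau\ge2$ as in [3]. For any approximate planner, PSRL has expected regret at most $15m\tau\sqrt{JKT\log(2mJT)}$. With $\alpha$ as above, UCRL-Factored has regret at most $15m\tau\sqrt{JKT\log(12mJT/\delta)}$ with probability at least $1-\delta$.*

Appendix C shows that the prior mean $\mathbb E[\Psi(M^*)]$ can be kept in the leading term, for any planner, at an additive cost. That supplement is not used elsewhere.

## 5 Confidence sets

Fix $1\le\beta_1\le\beta_2\le\cdots$. Consider a cell $z$ with $n\ge1$ visits before episode $k$, and with empirical mean $\hat R_i(z)$ or empirical distribution $\hat P_j(z)$. According to its type, it imposes the constraint
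$$|\bar R_i(z)-\hat R_i(z)|\le2\sigma\sqrt{\lambda^R_i(\beta_k)/n}\qquad\text{or}\qquad\|P_j(z)-\hat P_j(z)\|_1\le2\sqrt{|\mathcal S_j|\lambda^P_j(\beta_k)/n}.\tag{1}$$
Let $\mathcal M_k$ be the set of factored MDPs that meet all these constraints. We identify an MDP with its mean rewards and transitions, so $\mathcal M_k$ is compact. The choice $\beta_k=k/\alpha$ gives the sets of [3] with confidence input $\alpha$.

## 6 Algorithms

Before episode $k$, each algorithm passes a family $\mathcal M$ of MDPs to a planner with accuracy $\epsilon_k=\sqrt{\tau/k}$, and follows the policy returned.

- **PSRL** draws $M_k$ from the posterior and passes $\{M_k\}$.
- **UCRL-Factored** passes $\mathcal M_k$, with $\beta_k=k/\alpha$. It acts arbitrarily if this set is empty.

An *approximate planner* returns $\mu$ with $\rho V^M_{\mu,1}\ge v(M)-\epsilon$ for some $M$ that maximizes $v$ over $\mathcal M$. A *greedy planner* returns a policy each of whose actions comes within $\epsilon/\tau$ of the outer maximum in
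$$U^+_h(s)=\max_a\max_{M\in\mathcal M}\Big\{\bar R^M(s,a)+\sum_{s'}P^M(s'\mid s,a)U^+_{h+1}(s')\Big\},\qquad U^+_{\tau+1}=0.\tag{2}$$
In either case there are functions $U_h$ with
$$U_{\tau+1}=0,\qquad U_h\le\max_{M\in\mathcal M}\mathcal T^M_{\mu,h}U_{h+1},\qquad\rho U_1\ge\max_{M\in\mathcal M}v(M)-\epsilon.\tag{3}$$
For an approximate planner take $U_h=V^M_{\mu,h}$, whose span is at most $C\tau$. For a greedy planner take $U_h=U^+_h-(\tau+1-h)\epsilon/\tau$, which has the same span as $U^+_h$. By induction, (3) gives $U_h\le C\tau$. We write $U_{k,h}$ for these functions in episode $k$.

## 7 Analysis

The main step says that a policy which falls well short of its planned value is unlikely to meet only small Bellman errors.

**Lemma 1 (Exponential simulation lemma).** *Let $s_1,\dots,s_\tau$ be an episode of a policy $\mu$ in a fixed $M^*$. Suppose $U_h\le C\tau$ and $U_{\tau+1}=0$. Put $g=\rho(U_1-V^*_{\mu,1})$ and $e_h=\max\{0,\,U_h-\mathcal T^*_{\mu,h}U_{h+1}\}$. Then*
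$$\mathbb E\exp\left(\frac{g-\frac32\sum_he_h(s_h)}{3C\tau}\right)\le1 .$$

*Proof.* Let $\Phi_h=3C\tau+V^*_{\mu,h}-U_h$, so that $\Phi_h\ge2C\tau$. The Bellman equation for $V^*_{\mu,h}$ gives
$$\mathbb E[\Phi_{h+1}(s_{h+1})\mid s_1,\dots,s_h]\le\Phi_h(s_h)+e_h(s_h)\le\Phi_h(s_h)\exp\frac{e_h(s_h)}{2C\tau}.$$
Hence $\Phi_h(s_h)\exp\big(-\sum_{i<h}e_i(s_i)/(2C\tau)\big)$ has nonincreasing mean. Since $\Phi_{\tau+1}=3C\tau$ and $\rho\Phi_1=3C\tau-g$,
$$\mathbb E\exp\Big(-\frac{\sum_he_h(s_h)}{2C\tau}\Big)\le1-\frac g{3C\tau}\le\exp\Big(-\frac g{3C\tau}\Big).\qquad\blacksquare$$

### 7.1 Factorization and counting

**Lemma 2 (Total error along a trajectory).** *Let $\beta\ge\beta_L$, and let $G$ be any set of episodes $k\le L$ with $M^*\in\mathcal M_k$. For $k\in G$, let $U_{k,h}$ be any functions of span at most $\Xi$. Then on every trajectory*
$$\sum_{k\in G}\sum_{h=1}^\tau\max_{M\in\mathcal M_k}\big|(\mathcal T^M_{\mu_k,h}-\mathcal T^*_{\mu_k,h})U_{k,h+1}(s_{k,h})\big|\le W(\Xi,\beta),$$
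*where*
$$W(\Xi,\beta)=\sum_i\Big\{\tau CJ^R_i+8\sigma\sqrt{J^R_iT\lambda^R_i(\beta)}\Big\}+\Xi\sum_j\Big\{\tau J^P_j+4\sqrt{J^P_j|\mathcal S_j|T\lambda^P_j(\beta)}\Big\}.$$

*Proof.* Draw the next state under $M$ and under $M^*$, coupling each coordinate maximally and independently of the others. The two states differ with probability at most $\sum_j\frac12\|P^M_j-P^*_j\|_1$. So the error at one step is at most
$$\sum_i|\bar R^M_i-\bar R^*_i|+\Xi\sum_j\tfrac12\|P^M_j-P^*_j\|_1,$$
evaluated at the cells visited. Both MDPs satisfy (1). A cell with count $n$ therefore contributes at most $\min\{a,b/\sqrt n\}$, read as $a$ when $n=0$, where
$$(a,b)=\Big(C,\ 4\sigma\sqrt{\lambda^R_i(\beta)}\Big)\qquad\text{or}\qquad(a,b)=\Big(\Xi,\ 2\Xi\sqrt{|\mathcal S_j|\lambda^P_j(\beta)}\Big).$$

At the $u$th visit to a cell, the count in force is at least $u-\tau$. Thus a cell $z$ visited $N_z$ times contributes at most $\tau a+b\sum_{n=1}^{N_z}n^{-1/2}\le\tau a+2b\sqrt{N_z}$. The $J$ cells of one factor have $\sum_zN_z\le T$. By Cauchy–Schwarz they contribute at most $\tau aJ+2b\sqrt{JT}$ together. $\blacksquare$

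### 7.2 Concentration guarantees

**Lemma 3 (Coverage).** *For every factored $M^*$,*
$$\mathbb P(M^*\notin\mathcal M_k\text{ for some }k\le L)\le\frac\tau4\sum_{k=2}^L\beta_k^{-2}.$$

*Proof.* A count $n\ge1$ cannot be in force before episode $k=\lceil n/\tau\rceil+1$, and its constraint only loosens afterwards. So it suffices to test the first $n$ outcomes of each cell against (1) for this one $k$. Write $\lambda$ for the logarithm in that constraint.

Hoeffding's inequality says that an average of $n$ independent $\sigma$-sub-Gaussian variables exceeds its mean by more than $r$ with probability at most $e^{-nr^2/(2\sigma^2)}$. For indicators one may take $\sigma=\frac12$. A reward test therefore fails with probability at most $2e^{-2\lambda}$. For transitions, $\|\hat P_j-P^*_j\|_1=2\max_{E\subseteq\mathcal S_j}(\hat P_j-P^*_j)(E)$. So a transition test fails with probability at most $2^{|\mathcal S_j|}e^{-2|\mathcal S_j|\lambda}\le2e^{-2\lambda}$.

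These probabilities sum to at most $1/(8\beta_k^2)$ over the reward cells, and likewise over the transition cells. Each $k\ge2$ arises from $\tau$ values of $n$. $\blacksquare$

### 7.3 Regret bounds

Let $G$ be the set of episodes $k\le L$ in which $\mathcal M_k$ contains both $M^*$ and the family passed to the planner. Put
$$g_k=\rho(U_{k,1}-V^*_{\mu_k,1})\le C\tau,\qquad\Xi=\max_{k\in G,\,h}\operatorname{sp}U_{k,h},$$
where an empty maximum is zero.

Given $M^*$, both $g_k$ and the event $k\in G$ are determined before the first state of episode $k$ is drawn. Apply Lemma 1 conditionally to each episode in $G$, and multiply using the tower property. By (3) and Lemma 2, the errors $e_h$ of these episodes sum to at most $W(\Xi,\beta)$. Hence, for $\beta\ge\beta_L$,
$$\mathbb E\exp\left(\frac{\sum_{k\in G}g_k-\frac32W(\Xi,\beta)}{3C\tau}\right)\le1.\tag{4}$$
The planning errors satisfy $\sum_{k\le L}\epsilon_k\le2\sqrt T$, and an incomplete last episode costs at most $C\tau$. Both are absorbed by
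$$\tfrac32W+2\sqrt T+\tfrac32C\tau\le B.\tag{5}$$

*Proof of Theorem 1.* Take $\beta_k=\beta=T$. Given the history, $M_k$ and $M^*$ have the same law. So $\mathbb Ev(M^*)=\mathbb Ev(M_k)$, and (3) gives $\mathbb E\Delta_k\le\mathbb Eg_k+\epsilon_k$.

The history determines $\mathcal M_k$, so the same identity and Lemma 3 give $\mathbb P(k\notin G)\le1/(2T)$. The terms $g_k$ with $k\notin G$ therefore total at most $C/2$ in expectation.

Since $W$ is affine in $\Xi$, Jensen's inequality in (4) gives $\mathbb E\sum_{k\in G}g_k\le\frac32W(\mathbb E\Xi,T)$. For a greedy planner $\mathbb E\Xi\le\bar\Psi$, and for any approximate planner $\Xi\le C\tau$. Now apply (5). $\blacksquare$

*Proof of Theorem 2.* Here $\beta_L=L/\alpha\le T/\delta$. By Lemma 3, all $L$ episodes lie in $G$ except with probability $\tau\alpha^2/4\le\delta/2$. When they do, (3) gives $\Delta_k\le g_k+\epsilon_k$. By Markov's inequality in (4), except with probability $\delta/2$,
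$$\sum_{k\in G}g_k\le\tfrac32W(\Xi,T/\delta)+3C\tau\log(2/\delta).$$
For any approximate planner $\Xi\le C\tau$. In view of (5), it remains to show that $\operatorname{sp}U^+_h\le CD$ whenever $M^*\in\mathcal M_k$.

The recursion (2) is monotone and commutes with adding constants. So $U^+_\tau\le C$ implies $U^+_h\le U^+_{h+1}+C$ for all $h$. Choosing $M^*$ in (2) then gives, for every action $a$,
$$U^+_h(s)\ge\sum_{s'}P^*(s'\mid s,a)U^+_h(s')-C .$$
Thus, for fixed $h$, the process $U^+_h(s_t)-Ct$ is a supermartingale under any policy in $M^*$. Start at $s$, follow a fastest policy to $s'$, and stop on arrival. This gives $U^+_h(s')-U^+_h(s)\le CD$. $\blacksquare$

## 8 Conclusion

The Bayesian and the high probability bounds both follow from inequality (4). Lemma 1 does not use the factored structure, so it applies to any model class whose errors can be summed along a trajectory. As in [3], we assume that the scopes are known and leave the cost of planning aside.

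## A Counterexamples to the printed statements

In each example $\mathcal S=\{0,1\}$ and $l=m=C=1$. Rewards are deterministic, so $\sigma=0$, and the transition scope is all of $\mathcal X$. Let $\Psi_1$ be the first-stage span of the optimal value. For a fixed number of episodes and fixed $\delta$, the two bounds printed in [3] are, as $\tau\to\infty$ with $\Psi_1$ bounded,
$$5\tau\big(J^R+\mathbb E[\Psi_1]J^P\big)+o(\tau)\qquad\text{and}\qquad5\tau\big(J^R+DJ^P\big)+o(\tau).$$
When $\Psi_1=0$, the first is exactly $5\tau J^R+2\sqrt T+4$.

**Example 1 (The first-stage span is not enough).** Let $\tau=2$, start at $0$, and let the reward equal the state. State $1$ always leads to $0$. At state $0$, one uniformly random action $\theta$ out of $200$ leads to $1$, and the others stay at $0$. Both states have optimal value $1$ at the first stage, so $\Psi_1=0$. The printed bound at $T=400$ is $64$.

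Playing the sampled action at both stages is optimal for the sample. PSRL then tries the actions in random order and loses $1$ for each failure. Its expected regret is $99.5$.

**Example 2 (The prior mean of the span is not enough).** Actions are pairs $(b,a)\in\{0,1\}\times\{1,\dots,200\}$, and episodes start at $0$. The reward depends on $(s,b)$, so $J^R=4$ and $J^P=800$. The prior is as follows.

- With probability $199/200$ the MDP is *null*. Every action leads to $0$, and the reward is $(1-b)/3$ in both states. All optimal values have span $0$.
- Otherwise a uniformly random action $(1,\theta)$ leads to $1$ from either state, and all other actions lead to $0$. The reward is $(1-b)/3$ at state $0$ and $1$ at state $1$. The optimal action is $(1,\theta)$ at every stage $h<\tau$, and $\Psi_1=\Psi=1$.

With either definition of the span, the printed bound is $40\tau+o(\tau)$.

Suppose $M^*$ is null. An episode that samples $\theta$ loses $(\tau-1)/3$ and rules out only that $\theta$. An episode that samples the null MDP learns nothing. This elimination process does not depend on $\tau$, and it almost surely removes every $\theta$. Fix $L$ so that on average at least $180$ values are removed in $L$ episodes. At $T=L\tau$ the expected regret exceeds $59(\tau-1)$, which violates the bound for large $\tau$.

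**Example 3 (A term $C\tau\log(1/\delta)$ is necessary).** The actions are *stay* and *switch*, the reward equals the state, and $\rho$ is uniform. Here $D=1$, $J^R=2$ and $J^P=4$, so the printed bound is $30\tau+o(\tau)$.

Until state $0$ is visited, $\mathcal M_k$ contains the MDP with the true transitions and constant reward $1$. An exact planner may therefore return "always stay", for which $\Delta_k=(\tau-1)/2$. With probability $2^{-L}$ the first $L$ episodes all start at $1$, and the regret is $L(\tau-1)/2$. Take $\delta=2^{-L-1}$, any $L>60$, and $\tau$ large. This works for every confidence input.

**Example 4 (The planner matters).** Use the MDP of Example 3, started at $0$, and suppose $\tau\ge L$ and $2\log(1/\alpha)\ge L^2$. An approximate planner may return "always stay" in each of the first $L$ episodes.

For $k=1$ this policy is optimal in the MDP with constant reward $1$. For $k\ge2$, alter $M^*$ so that staying at $0$ leads to $1$ with probability $q=\sqrt{k/\tau}$. This MDP satisfies (1), with $n=(k-1)\tau$. It is most optimistic, because the reward at $0$ is already known. In it, "always stay" loses at most $1/q=\epsilon_k$ from every state and stage.

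The regret is thus $L(\tau-1)$. Take $L=40$, $\delta=\frac12$, $\alpha$ as in Theorem 2, and $\tau$ large. The regret then exceeds both the printed diameter bound and ours.

## B Proofs of the corollaries

*Corollary 1.* The claim for PSRL follows by comparing constants. For UCRL-Factored, put $\ell=\log(2/\delta)$. The printed bound exceeds $B(CD,T/\delta)$ by at least $6CD\sqrt{NT\ell}$. This covers $3C\tau\ell$ when $T\ge\tau^2\ell/(4D^2N)$. If $T$ is smaller and $\tau\le24D^2N$, then $T\le144D^2N\ell$. In that case $\mathrm{Regret}(T)\le CT+C\tau\le12CD\sqrt{NT\ell}+C\tau$, which is below the printed bound. $\blacksquare$

*Corollary 2.* Let $\ell\ge1$ be the logarithm in the claimed bound, and put $Y=m\tau\sqrt{JKT\ell}$. If $T\le Y$, the regret is at most $T+\tau\le2Y$. Otherwise $Y\ge m^2\tau^2JK\ell\ge4m\tau^2J\ell$, and we apply the theorems with $\Xi=\tau$.

Every logarithm in $B$ is at most $\frac32\ell$. The square-root terms therefore total at most
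$$\sqrt{3/2}\,\Big(\frac{12}{\tau\sqrt K}+6\Big)Y+\frac Y2\le13.1\,Y.$$
The other terms total at most $3\tau mJ+2\tau^2mJ+3\tau\ell\le5m\tau^2J\ell\le1.25\,Y$. $\blacksquare$

## C Keeping the prior mean of the span

Example 2 shows that a bound in terms of $\mathbb E[\Psi(M^*)]$ needs an additive correction. We obtain one by telescoping the squared difference between sampled and true values, an idea used by Goo and Hong [8].

**Theorem 3 (Expected span in the leading term).** *Put $\lambda_j=\lambda^P_j(T)$. For any prior and any approximate planner, PSRL satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\le B\big(\mathbb E[\Psi(M^*)],T\big)+\tfrac12\sqrt T+C\tau\sum_jJ^P_j\big\{43\tau+252|\mathcal S_j|\lambda_j^2\big\}.$$

*Proof.* Write $H=C\tau$ and $\eta(p,q)=\sum(\sqrt p-\sqrt q)^2$. Let $f(y)=y+y^2/(10H)$, so that $f'\in[0.8,1.2]$ on $[-H,H]$.

Fix an episode $k$. Let $V_h$ be the optimal values of $M^*$, and put $F_h=V^{M_k}_{\mu_k,h}-V_h\in[-H,H]$. At the state $s$ visited at stage $h$, let $p$ and $q$ be the next-state laws under $M^*$ and $M_k$. Put
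$$\gamma_h=(V_h-\mathcal T^*_{\mu_k,h}V_{h+1})(s)\ge0,\qquad a_h=(\mathcal T^{M_k}_{\mu_k,h}-\mathcal T^*_{\mu_k,h})V_{h+1}(s),\qquad\eta_h=\eta(p,q).$$
Then $y:=qF_{h+1}=F_h(s)+\gamma_h-a_h$. Let $\omega$ be the mean of $(F_{h+1}-y)^2$ under $p$. The identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and Cauchy–Schwarz give $|(q-p)F_{h+1}|\le2\sqrt{\omega\eta_h}+2H\eta_h$. Expanding $f$ about $y$, we get
$$pf(F_{h+1})\ge f(y)-2.4\sqrt{\omega\eta_h}-2.4H\eta_h+\frac\omega{10H}\ge f(y)-16.8H\eta_h .$$
By convexity, $f(y)\ge f(F_h(s))+0.8\gamma_h-1.2|a_h|$.

Now sum over $h$, writing $\mathbb E_k$ for expectation over the episode's trajectory. Since $\mathbb E_k\sum_h\gamma_h=\Delta_k$, $F_{\tau+1}=0$ and $f(F_1)\ge F_1$,
$$\Delta_k+\tfrac54\rho F_1\le\mathbb E_k\sum_h\big(\tfrac32|a_h|+21H\eta_h\big).\tag{6}$$

Take $\beta_k=T$. To each transition cell with count $n\ge1$, add the constraint $\eta(\hat P_j,P_j)\le3|\mathcal S_j|\lambda_j/n$. The method of types [15, Theorem 11.2.1] states that, for $n$ i.i.d. samples,
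$$\mathbb P\big(n\,\mathrm{KL}(\hat P_j\|P^*_j)>u\big)\le(n+1)^{|\mathcal S_j|}e^{-u}.$$
Since $\eta\le\mathrm{KL}$, a union bound over cells and $n\le T$ shows that $M^*$ violates a new constraint with probability at most $1/(4T)$.

Let $G$ be the set of episodes $k\le L$ in which $M^*$ and $M_k$ both meet all constraints, old and new. Lemma 3 and posterior sampling give $\mathbb P(k\notin G)\le1/T$. The left side of (6) never exceeds $\frac54H$, so episodes outside $G$ contribute at most $\frac54C$ in expectation.

Over $G$, Lemma 2 bounds $\sum|a_h|$ by $W(\Psi(M^*),T)$. The quantity $\eta$ is subadditive over product measures, because $1-\eta/2$ is multiplicative. Each transition cell thus contributes at most $\min\{2,12|\mathcal S_j|\lambda_j/n\}$ to $\eta_h$. The counting in Lemma 2, with $\sum_{n\le T}1/n\le\lambda_j$, gives
$$\sum_{k\in G}\sum_h\eta_h\le\sum_jJ^P_j\big(2\tau+12|\mathcal S_j|\lambda_j^2\big).$$

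Finally, posterior sampling gives $\mathbb E[-\rho F_1]\le\epsilon_k$, and these terms cost at most $\frac52\sqrt T$ in total. Sum (6) over episodes, add $C\tau$ for an incomplete episode, and apply (5). Rounding $42\tau$ up to $43\tau$ absorbs the remaining $\frac54C$. $\blacksquare$
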